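\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\out}{out}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Order-optimal memorisation of random inputs in two-layer binary networks by one sweep of surrogate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether descent on the surrogate of a stochastic binary network can produce a deterministic binary network that stores a constant number of labels per weight. We prove that it can, for one hidden layer of $K$ sign or tanh neurons with $\pm1$ weights on $d$ binary inputs. The algorithm visits each neuron once. It initialises a fixed fraction of the neuron's means at random to $\pm1$, and sets the others one at a time by the sign of a surrogate gradient of the exponential loss. Let $d\log^{13}d\le P\le d^{\beta}$ with $\beta$ fixed. Let the $P$ inputs be uniformly random or, more generally, consist of independent noisy bits whose means have no dominant direction. With high probability over the inputs, $K=O(P/d)$ neurons then suffice for every labelling: the sweep makes no training error with probability at least $0.99$. The number of weights and the margin are both optimal up to constant factors. The earlier descent guarantees known to us for networks of growing width lose logarithmic factors, even with real weights. The result uses exact mean activations. For sign neurons and $P\le cd^2$ it also holds with their usual Gaussian approximation.
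\end{abstract}

\section{Introduction}

Networks with binary weights and binary neurons are attractive because they need little memory and little arithmetic. The saving is real only if training makes good use of the bits that remain. A network with $n$ binary weights cannot fit all labellings of more than $n$ points. A basic test of a training method is whether it comes within a constant factor of this limit.

A principled family of methods makes the weights stochastic and optimises their means through a differentiable surrogate \citep{Soudry,Baldassi,Shayer}. \citet{Stamatescu} placed these surrogates in one framework, studied them at initialisation, and recommended starting the means near $\pm1$. The intended product of such training is a binary network. Their experiments showed, however, that a single sampled or rounded network can be much worse than the surrogate. Whether surrogate training can yield one binary network that fits the data, at a size near the counting limit, was left unresolved.

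For a single neuron, \citet{Baldassi} found numerically that it can. Other algorithms provably solve that problem at constant load \citep{KimRoche,LSZ,ZhangLi}, and algorithmic thresholds for perceptron models are studied by \citet{HSS}. For a hidden layer of growing width the question is delicate even with real weights. With $K$ neurons on $d$ inputs, the construction of \citet{Baum} stores of order $Kd$ points, but it needs weights of high precision and is not a descent method. \citet{Daniely} proved that a gradient step memorises of order $Kd/\log^4d$ randomly labelled Gaussian points. The tangent kernel results of \citet{MZ} and \citet{Bombari} allow arbitrary labels and also lose powers of a logarithm. \citet{BELM} add neurons one at a time and pay a factor $\log(1/\epsilon)$ for error $\epsilon$, which is a logarithm of the sample size if every point is to be fitted. The deep threshold networks of \citet{VershyninMem} and \citet{Rajput} handle any separated inputs, again with logarithmic losses and without the restriction to $\pm1$ weights.

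This paper makes three contributions. The first is a guarantee without logarithmic loss. We consider one hidden layer with $\pm1$ weights, and $P$ uniform or suitably semi-random inputs, where $d\log^{13}d\le P\le d^\beta$. For a sequential descent on the surrogate with the exponential loss, we prove that with high probability over the inputs:
\begin{itemize}
\item For every labelling, $O(P)$ weights suffice to reach zero training error with probability at least $0.99$. The output is one deterministic network, and its neurons may be sign functions.
\item The margin has order $\sqrt{d/P}$. For random labels no such network does better by more than a constant factor, at any width and even with real hidden weights.
\end{itemize}
The whole of training takes $O(KdP)$ operations, the order of a single full-batch gradient evaluation.

The second contribution is the estimate behind the guarantee. Theories of initialisation describe the gradient before the errors have adapted to the data. We bound it from below for \emph{all} vectors of backpropagated errors at once, and after \emph{any} choice of the next few weights. When the errors are of comparable size, ``few'' means a constant fraction of the neuron. This is outside the range in which the neuron can be linearised.

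The third contribution concerns the normalisation in the deterministic surrogate, which divides each field by its standard deviation. As neurons become deterministic, this division cools the loss. We show that the resulting schedule removes the factor $\log P$ that the standard analysis of boosting pays for the last few errors.

\textbf{Paper outline:} Section~\ref{sec:alg} defines the network, the surrogate, the sweep and the input model. Section~\ref{sec:theory} states the theorem and derives it from the gradient estimate. Section~\ref{sec:limits} gives the matching limits, and Section~\ref{sec:disc} discusses what is and is not covered. The gradient estimate is proved in the appendices.

\section{Binary neural network algorithms}\label{sec:alg}

\subsection{Binary networks with one hidden layer}

The training set consists of inputs $x^\mu\in\{\pm1\}^d$ and labels $y_\mu\in\{\pm1\}$, for $\mu=1,\dots,P$. We take $d$ odd. For $W\in\{\pm1\}^{K\times d}$ with rows $W_j$, the network computes
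\begin{align}
\out_W(x)=\frac1K\sum_{j=1}^K\phi\Big(\frac{\ip{W_j}{x}}{\sqrt d}\Big)
\end{align}
and predicts its sign. The activation $\phi:\Rbb\to[-1,1]$ is odd, non-decreasing and not identically zero. The choice $\phi=\sign$ gives a fully binary network, the binary committee machine. The choice $\phi=\tanh$ gives binary weights with continuous neurons. The \emph{margin} is $\min_\mu y_\mu\out_W(x^\mu)$.

\subsection{Stochastic binary networks and the surrogate}

In the stochastic network the weights are independent signs with means $M\in[-1,1]^{K\times d}$. A neuron whose weights ${\bf S}$ have means $m$ has mean activation
\begin{align}
\bar\phi^\mu(m)=\Ebb\,\phi\big(\ip{{\bf S}}{x^\mu}/\sqrt d\big).
\end{align}
This is affine in each $m_i$, and $\bar\phi^\mu(0)=0$. We propagate these means and apply the exponential loss,
\begin{align}
\Lc_T(M)=\frac1P\sum_{\mu}e^{-H_\mu/T},\qquad H_\mu=y_\mu\sum_j\bar\phi^\mu(M_j).
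\end{align}
In the deterministic surrogate of \citet{Stamatescu} for sign neurons, $T$ is the standard deviation of the output field. If $r$ rows of $M$ are zero and the others are binary, that standard deviation is $\sqrt r$. We use $T=\sqrt r$ for every $\phi$.

The error backpropagated to a hidden neuron is a positive multiple of the vector $a$ given by
\begin{align}
a_\mu=y_\mu\pi_\mu,\qquad \pi_\mu=\frac{e^{-H_\mu/T}}{\sum_\nu e^{-H_\nu/T}}. \label{eq:pi}
\end{align}
With the errors held fixed, descent on the loss is ascent on $f(m)=\sum_\mu a_\mu\bar\phi^\mu(m)$.

We only need means in $\{0,\pm1\}$. Suppose that $m$ has $k+1$ zero entries, one of which is $m_i$. Let ${\bf U}_k$ be a sum of $k$ independent uniform signs. Then
\begin{align}
f(m\pm e_i)=f(m)\pm g_i(m),\qquad g_i(m)=\frac{\partial f}{\partial m_i}=\sum_\mu a_\mu\,x^\mu_i\,q_k(\ip{m}{x^\mu}), \label{eq:g}
\end{align}
where
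\begin{align}
q_k(h)=\frac12\,\Ebb\Big[\phi\Big(\frac{h+{\bf U}_k+1}{\sqrt d}\Big)-\phi\Big(\frac{h+{\bf U}_k-1}{\sqrt d}\Big)\Big]. \label{eq:q}
\end{align}
For sign neurons, $q_k(h)=\Pbb({\bf U}_k=h)$ at every value of $h$ that occurs.

\subsection{Training by one sweep}

Fix $\sigma_m^2\in(0,1)$, the variance of the means at initialisation, and put $d_0=\lceil\sigma_m^2d\rceil$.

\textbf{The sweep:} Start from $M=0$. For $j=1,\dots,K$ do the following.
\begin{enumerate}
\item \emph{Backpropagate.} Compute $a$ from Equation~\ref{eq:pi} with $T=\sqrt{K-j+1}$.
\item \emph{Initialise.} Put the $d$ coordinates in a fresh uniformly random order. Give the first $d_0$ entries of $M_j$ independent uniform signs.
\item \emph{Descend.} Go through the other coordinates in that order and set $M_{ji}=\sign g_i(M_j)$, with ties resolved to $+1$.
\end{enumerate}
The final $M$ is binary, and it is the output $W$. Each weight costs $O(P)$ operations, once $q_k$ has been tabulated in $O(d^2)$ operations.

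For sign neurons, the expected exponential loss of the stochastic network equals
\[
\frac1P\sum_\mu\prod_j\big(\cosh(1/T)-y_\mu\bar\phi^\mu(M_j)\sinh(1/T)\big).
\]
As a function of the current row this is a decreasing affine function of $f$. Each update in step 3 is therefore an exact coordinate minimisation of that loss.

The ingredients of the sweep are familiar. The reweighting is that of boosting \citep{FS}, and step 3 is the method of conditional expectations. A random partial assignment followed by a greedy completion is also used by \citet{Barak}.

\textbf{The Gaussian sweep:} For sign neurons, the central limit approximation of $\bar\phi^\mu(m)$ is $\erf\big(\ip{m}{x^\mu}/\sqrt{2(d-|m|^2)}\big)$. Differentiating it at $m_i=0$ replaces $q_k$ in Equation~\ref{eq:g} by
\begin{align}
\tilde q_k(h)=\sqrt{\frac{2}{\pi(k+1)}}\;e^{-h^2/2(k+1)}.
\end{align}
The Gaussian sweep uses $\tilde q_k$ for the first half of the coordinates in step 3. It then samples the neuron, so the remaining weights get independent uniform signs.

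\subsection{The inputs}

\textbf{Assumption 1: (independent bits)} \emph{The bits $x^\mu_i$ are independent, and their means $\xi^\mu_i=\Ebb x^\mu_i$ satisfy $|\xi^\mu_i|\le1-\varepsilon$ for a fixed $\varepsilon>0$.}

\textbf{Definition 1:} \emph{Vectors $z^1,\dots,z^P\in\Rbb^d$ are $\Lambda$-spread if, for every set $I$ of $n$ indices and every $v\in\{0,\pm1\}^d$ with $t$ non-zero entries,}
\begin{align}
\sum_{\mu\in I}\ip{z^\mu}{v}^2\le\Lambda\,t\,\big(n^{2/3}P^{1/3}+t\log d\big). \label{eq:spread}
\end{align}

\textbf{Assumption 2: (no dominant direction)} \emph{The means $\xi^1,\dots,\xi^P$ are $\Lambda$-spread for a fixed $\Lambda$.}

Uniform inputs have $\xi=0$ and satisfy both assumptions. So does any spread family of binary prototypes after each bit is flipped with probability $0.01$. By H\"older's inequality, a family is spread if $P^{-1}\sum_\mu\ip{z^\mu}{u}^6\le\Lambda^3$ for all unit vectors $u$. This condition survives when every prototype is repeated the same number of times, so the inputs may form large clusters. No assumption is made on the labels.

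\section{Memorisation theory for the sweep}\label{sec:theory}

Throughout, $c$ and $C$ denote positive constants that depend only on $\phi,\sigma_m^2,\varepsilon,\Lambda$ and the exponent $\beta$ below. They may change from line to line, while constants with subscripts are fixed. We take $d$ large, and $o(1)$ refers to $d\to\infty$.

\subsection{Main result}

\textbf{Theorem:} \emph{Fix $\beta>1$, let $d\log^{13}d\le P\le d^\beta$, and let Assumptions 1 and 2 hold. With probability $1-o(1)$ the inputs have the following property. For every labelling $y\in\{\pm1\}^P$ and every $K\ge CP/d$, the sweep returns $W\in\{\pm1\}^{K\times d}$ with}
\begin{align}
\min_\mu\;y_\mu\out_W(x^\mu)\ \ge\ c\sqrt{d/P},
\end{align}
\emph{with probability at least $1-e^{-cKd/P}$ over its own random choices. If $\phi=\sign$ and $P\le cd^2$, the same holds for the Gaussian sweep.}

Enlarging $C$ makes the success probability at least $0.99$. Success can be checked, so the sweep can be repeated if it fails. The hypotheses of the theorem are in force for the rest of this section and in the appendices. We write $\gamma=\sqrt{d/P}$.

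\subsection{The gradient after initialisation}

Consider a neuron after $t$ updates in step 3. Let $A$ be the first $d_0$ coordinates in its random order, $B$ the next $t$, and $F$ the rest. Its means are $w_A+v$. Here $w_A$ has uniform signs on $A$, the vector $v$ has signs on $B$, and both are zero elsewhere. For any $a\in\Rbb^P$ define
\begin{align}
\Gamma(a,t)=\Ebb\ \min_{v\in\{\pm1\}^B}\ \frac1{|F|}\sum_{i\in F}|g_i(w_A+v)|.
\end{align}
The expectation is over the order and $w_A$, with the inputs fixed. Let $|a|_{(n)}$ be the $n$-th largest of the numbers $|a_\mu|$.

\textbf{Claim 1:} \emph{There are constants $\delta>0$ and $0<c_1\le(1-\sigma_m^2)/4$ such that the following holds with probability $1-o(1)$ over the inputs. Let $a$ be any vector with $\|a\|_1=1$, and let $n$ be any index with $p:=n|a|_{(n)}\ge d^{-1/4}$. Then}
\begin{align}
\Gamma(a,t)\ge\frac{\delta p}{\sqrt{nd}}\qquad\text{\emph{for all integers}}\quad 0\le t\le b_n:=c_1\min\Big\{d\Big(\frac nP\Big)^{1/3},\ \sqrt{\frac{nd}{\log d}}\Big\}. \label{eq:claim1}
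\end{align}

The proof is in Appendix~\ref{app:main}, and the idea is as follows. If $a$ were independent of the inputs, each $g_i$ would be a sum of independent terms, because the neuron has not yet used coordinate $i$. In fact $a$ depends on all the inputs through the earlier neurons. One neuron has only $d$ partial derivatives, which is too few for a union bound over $a$. But if the expected gradient is small, then it is small for $n$ independent copies of the neuron together. Their sensitivities form a matrix of rank of order $n$, so this event has probability $e^{-cnd}$. That pays for all error vectors, and also for all choices of $v$ in every copy.

From now on we fix inputs for which Claim 1 holds.

\subsection{The contribution of one neuron}

Let $D(\pi)=\sum_\mu\pi_\mu\log(P\pi_\mu)\ge0$. A neuron gains more when the errors are concentrated.

\textbf{Claim 2:} \emph{There is a constant $c_0>0$ such that, for every probability vector $\pi$ and every labelling, steps 2 and 3 with $a_\mu=y_\mu\pi_\mu$ produce $w\in\{\pm1\}^d$ with}
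\begin{align}
\Ebb f(w)\ \ge\ c_0\,\gamma\,\big(1+D(\pi)\big)^3 .
\end{align}
\emph{If $\phi=\sign$ and $P\le cd^2$, the same holds for the Gaussian sweep.}

\emph{Proof:} We first choose $n$. Put $L_n=\log(eP/n)\ge1$ and $\bar L=\sum_n\pi_{(n)}L_n$. Since $\pi_{(n)}\le1/n$, we have $1+D(\pi)\le\bar L$. The indices with $L_n\ge\bar L/2$ contribute at least $\bar L/2\ge1/2$ to the sum defining $\bar L$. For each integer $l\ge1$, the sum of $1/n$ over the indices with $l\le L_n<l+1$ is at most $2$. Hence $\sum_n1/(nL_n^2)<4$, and some $n$ satisfies
\begin{align}
L_n\ge\frac{1+D(\pi)}2,\qquad p=n\pi_{(n)}\ge\frac1{8L_n^3}. \label{eq:level}
\end{align}
As $L_n\le C\log d$, we have $p\ge d^{-1/4}$ for large $d$.

After step 2 the expected value of $f$ is $f(0)=0$. By Equation~\ref{eq:g}, each update in step 3 increases $f$ by $|g_i|$. After $t$ updates, the next coordinate is uniform on $F$ given the past, so the expected increase is at least $\Gamma(a,t)$. We keep only the updates with $0\le t\le b_n$. Claim 1 gives
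\begin{align}
\Ebb f(w)\ \ge\ \frac{b_n\,\delta p}{\sqrt{nd}}\ =\ c_1\delta p\,\min\Big\{\gamma\Big(\frac Pn\Big)^{1/6},\ \frac1{\sqrt{\log d}}\Big\}.
\end{align}
Both entries of the minimum are at least $c\gamma L_n^6$. For the first, use $(P/n)^{1/6}=e^{(L_n-1)/6}$. For the second, use $\gamma\le(\log d)^{-13/2}$. With Equation~\ref{eq:level} we get $\Ebb f(w)\ge c\gamma L_n^3\ge c\gamma(1+D(\pi))^3$.

In the Gaussian sweep every update has $k\ge cd$. The local limit theorem in Equation~\ref{eq:llt} gives $|q_k-\tilde q_k|\le Cd^{-3/2}$, so the approximate derivative is within $Cd^{-3/2}$ of $g_i$. Each update therefore changes the exact $f$ by at least $|g_i|-Cd^{-3/2}$. The updates with $t\le b_n$ all take place, and the sampled weights do not change the expectation of $f$. The bound above thus holds with a loss of at most $Cd^{-1/2}$. If $P\le cd^2$ with $c$ small, this loss is at most half of the bound. \hfill$\square$

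\subsection{From single neurons to the margin}

We index the stages by the number $r=K,K-1,\dots,1$ of neurons not yet set. At the start of stage $r$, let $H^{(r)}$ and $\pi^{(r)}$ be the vectors in Equation~\ref{eq:pi}. Thus $H^{(K)}=0$, and the final vector is $H^{(0)}_\mu=Ky_\mu\out_W(x^\mu)$. Let $D_r=D(\pi^{(r)})$. Let $f_r=\ip{\pi^{(r)}}{H^{(r-1)}-H^{(r)}}$, which is the value of $f$ reached in stage $r$.

\textbf{Claim 3:} \emph{Whatever neurons are chosen,}
\begin{align}
\min_\mu H^{(0)}_\mu\ \ge\ \sum_{r=1}^K\Big(f_r-\frac{1+D_r}{2\sqrt r}\Big)-\log P .
\end{align}

\emph{Proof:} Consider the soft minimum
\begin{align}
\Phi(H,T)=-T\log\Big(\frac1P\sum_\mu e^{-H_\mu/T}\Big)=\min_\pi\big\{\ip{\pi}{H}+TD(\pi)\big\}.
\end{align}
At $(H^{(r)},\sqrt r)$ the minimiser is $\pi^{(r)}$. Using the same vector at temperature $\sqrt{r+1}$ gives
\[
\Phi(H^{(r)},\sqrt{r+1})\le\Phi(H^{(r)},\sqrt r)+\frac{D_r}{2\sqrt r}.
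\]
The entries of $H^{(r-1)}-H^{(r)}$ lie in $[-1,1]$. Hoeffding's lemma under $\pi^{(r)}$ therefore gives
\[
\Phi(H^{(r-1)},\sqrt r)\ge\Phi(H^{(r)},\sqrt r)+f_r-\frac1{2\sqrt r}.
\]
Combine the two inequalities and sum over $r$. Finally, $\Phi(0,T)=0$ and $\Phi(H,1)\le\min_\mu H_\mu+\log P$. \hfill$\square$

At a fixed temperature $\sqrt K$, the last term would be $\sqrt K\log P$. Cooling replaces it by the terms $D_r/(2\sqrt r)$, and these are large only when Claim 2 gives a larger gain. Saving a logarithm by attending to the few constraints in danger is an idea from discrepancy theory \citep{Spencer,KimRoche,BansalSpencer}.

\emph{Proof of the theorem:} Each neuron uses fresh randomness, so by Claim 2 the conditional mean of $f_r$ given the earlier stages is at least $c_0\gamma(1+D_r)^3$. Also $|f_r|\le1$. By the Azuma--Hoeffding inequality, with probability at least $1-\exp(-c_0^2\gamma^2K/128)$,
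\begin{align}
\sum_rf_r\ \ge\ \sum_rc_0\gamma(1+D_r)^3-\frac{c_0\gamma K}8 .
\end{align}
For $u\ge1$, the quantity $\frac12c_0\gamma u^3-u/(2\sqrt r)$ is negative only if $u<(c_0\gamma\sqrt r)^{-1/2}$. Hence
\[
c_0\gamma u^3-\frac u{2\sqrt r}\ \ge\ \frac{c_0\gamma}2-\frac{r^{-3/4}}{2\sqrt{c_0\gamma}} .
\]
Apply this with $u=1+D_r$ in Claim 3, and use $\sum_{r\le K}r^{-3/4}\le4K^{1/4}$. We obtain
\begin{align}
\min_\mu H^{(0)}_\mu\ \ge\ \frac{3c_0\gamma K}8-\frac{2K^{1/4}}{\sqrt{c_0\gamma}}-\log P .
\end{align}
Suppose $K\ge64P/(c_0^2d)$, that is, $c_0\gamma\sqrt K\ge8$. Then the second term is at most $c_0\gamma K/8$. So is the third, because $\gamma K\ge c/\gamma\ge c\log^6d$. The margin is therefore at least $c_0\gamma/8$. \hfill$\square$

\section{Limits on size and margin}\label{sec:limits}

Two standard arguments show that the orders in the theorem cannot be improved.

\textbf{Claim 4:} \emph{Fix any $P$ inputs and draw the labels independently and uniformly.}
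\begin{enumerate}
\item[(a)] \emph{The probability that some $W\in\{\pm1\}^{K\times d}$ has positive margin is at most $2^{Kd-P}$.}
\item[(b)] \emph{The supremum of the margin over all $K$ and all $W\in\Rbb^{K\times d}$ has expectation at most $C\sqrt{d/P}$.}
\end{enumerate}

\emph{Proof:} Each network has positive margin for at most one labelling, which gives (a). For (b), averaging over $\mu$ bounds the margin by $\sup_wP^{-1}\sum_\mu y_\mu\phi(\ip{w}{x^\mu}/\sqrt d)$. A non-decreasing function with values in $[-1,1]$ is an average of $\pm1$-valued step functions, constants included. So the supremum is at most the corresponding one over half-spaces, which have VC dimension $d+1$. A class of VC dimension $V$ has Rademacher average at most $C\sqrt{V/P}$ on any $P$ points \citep[Section 8.3]{VershyninHDP}. \hfill$\square$

\section{Discussion}\label{sec:disc}

For one hidden layer, and inputs as in the theorem, restricting both the weights and the neurons to one bit is compatible with efficient training to a constant number of labels per weight. No average over sampled networks is needed. The sweep fixes each neuron before it trains the next, so later neurons correct the errors caused by binarising earlier ones.

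The proof also gives a reason for polarised initial means, different from the signal propagation argument of \citet{Stamatescu}. At $m=0$ the gradient is a multiple of $\sum_\mu a_\mu x^\mu$. It vanishes on a subspace of errors of dimension at least $P-d$. Detecting those errors requires a component of the neuron's sensitivity of high degree $\kappa$, and this component carries a factor $\sigma_m^\kappa$ (Appendix~\ref{app:profile}). We have not determined the best value of $\sigma_m^2$.

The result has several limits. The constants are small and depend on $\beta$, and we report no experiments. The argument uses the exponential loss and the sequential order. It does not cover simultaneous gradient descent on the log-likelihood, deeper networks, or loads below $d\log^{13}d$. It concerns training error only. Finally, it uses the independence of the input bits in an essential way. We do not know whether Claim 1 holds for every deterministic family of spread and nearly orthogonal inputs.

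\appendix

\section{Auxiliary estimates}

For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm, and $\|\cdot\|_{S_4}$ is the $\ell_4$ norm of the singular values. We write $\circ$ for the entrywise product and $\tilde x^\mu=x^\mu-\xi^\mu$. The elementary symmetric polynomial of degree $\kappa$ is $\Pi_\kappa(z)=\sum_{|J|=\kappa}\prod_{i\in J}z_i$.

\subsection{The sensitivity of a neuron}\label{app:profile}

Let $\Nc(u;s^2)$ be the centred Gaussian density with variance $s^2$. The local limit theorem for simple random walk \citep[Chapter 2]{LawlerLimic} states that, uniformly over integers $h$ with the parity of $k$,
\begin{align}
\big|\Pbb({\bf U}_k=h)-2\Nc(h;k)\big|\le Ck^{-3/2}. \label{eq:llt}
\end{align}
Define
\[
\psi(u)=\int\Nc(u'-u;\,1-\sigma_m^2)\,d\phi(u').
\]
This function is positive, bounded and Lipschitz, and it tends to zero at infinity.

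Let $k=d-d_0-t-1$ with $0\le t\le(1-\sigma_m^2)d/4$. Substitute Equation~\ref{eq:llt} in Equation~\ref{eq:q}. Up to an error $O(1/d)$, the quantity $\sqrt d\,q_k(h)$ becomes a Riemann--Stieltjes sum of mesh $2/\sqrt d$ for $\int\Nc(u'-h/\sqrt d;\,k/d)\,d\phi(u')$. The total variation of $\phi$ is at most $2$. In this range of variances, the Gaussian density is uniformly Lipschitz in both its argument and its variance. Hence, uniformly in $h$,
\begin{align}
\big|\sqrt d\,q_k(h)-\psi(h/\sqrt d)\big|\le C\big(t/d+d^{-1/2}\big). \label{eq:profile}
\end{align}

Let $G$ be a standard Gaussian variable and ${\rm He}_\kappa$ the monic Hermite polynomials. The function $u\mapsto\psi(\sigma_mu)$ is bounded and not constant, so it is not a polynomial. We may therefore fix an integer $\kappa\ge2\beta$ with
\[
\hat\psi:=\Ebb[\psi(\sigma_mG)\,{\rm He}_\kappa(G)]/\sqrt{\kappa!}\ \ne\ 0 .
\]
Gaussian integration by parts gives $\hat\psi=\sigma_m^\kappa\,\Ebb[\phi(G)\,{\rm He}_{\kappa+1}(G)]/\sqrt{\kappa!}$.

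For $w\in\{\pm1\}^{d_0}$ we have $(\sum_iw_i)\Pi_l(w)=(l+1)\Pi_{l+1}(w)+(d_0-l+1)\Pi_{l-1}(w)$. By induction, $\binom{d_0}\kappa^{-1/2}\Pi_\kappa(w)$ is a polynomial in $\sum_iw_i/\sqrt{d_0}$ whose coefficients converge to those of ${\rm He}_\kappa/\sqrt{\kappa!}$. For uniform $w$ its second moment is $1$. The central limit theorem and uniform integrability then give
\begin{align}
\hat\psi_d:=\binom{d_0}\kappa^{-1/2}\,\Ebb\Big[\psi\Big(\sum_iw_i/\sqrt d\Big)\,\Pi_\kappa(w)\Big]\ \longrightarrow\ \hat\psi . \label{eq:coef}
\end{align}

\subsection{Regularity of the inputs}

Call a set $A$ of $d_0$ coordinates \emph{incoherent} if $|\sum_{i\in A}\tilde x^\mu_i\tilde x^\nu_i|\le d^{3/4}$ for all $\mu\ne\nu$. Call the inputs \emph{regular} if they are $(2\Lambda+96)$-spread and at least half of all such sets $A$ are incoherent.

\textbf{Claim 5:} \emph{The inputs are regular with probability $1-o(1)$.}

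\emph{Proof:} By Hoeffding's inequality, a fixed $A$ fails to be incoherent with probability at most $2P^2e^{-\sqrt d/32}=o(1)$. Markov's inequality gives the statement about half of the sets.

Now fix $v\in\{0,\pm1\}^d$ with $t\ge1$ non-zero entries. Hoeffding's lemma gives $\Ebb e^{\lambda\ip{\tilde x^\mu}{v}}\le e^{\lambda^2t/2}$. Averaging over a Gaussian $\lambda$ gives $\Ebb e^{\ip{\tilde x^\mu}{v}^2/4t}\le\sqrt2$. There are at most $e^{nL_n}$ sets $I$ of size $n$, where $L_n=\log(eP/n)$, and at most $d^{2t}$ such vectors $v$. So the probability that some pair $(I,v)$ has
\[
\sum_{\mu\in I}\ip{\tilde x^\mu}{v}^2>16\,t\,(nL_n+t\log d)
\]
is at most $2^{n/2}e^{-3nL_n}d^{-2t}$. The sum over $n,t\ge1$ is $o(1)$. Since $L_n\le3(P/n)^{1/3}$, the vectors $\tilde x^\mu$ are $48$-spread outside this event. Assumption 2 and the inequality $(u+u')^2\le2u^2+2u'^2$ finish the proof. \hfill$\square$

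\subsection{A small-ball estimate}

We use the following result of \citet[Corollary 2.4]{RV}. Let $X$ have independent entries with mean zero, variance one and sub-Gaussian norm at most $b$. Then for every matrix $\mathcal A$ and every vector $z$,
\begin{align}
\Pbb\Big(|\mathcal AX-z|<\tfrac12\|\mathcal A\|_{\rm HS}\Big)\le2\exp\Big(-\frac{c\,\|\mathcal A\|_{\rm HS}^2}{b^4\|\mathcal A\|_{\rm op}^2}\Big), \label{eq:rv}
\end{align}
where $c$ is an absolute constant.

\textbf{Claim 6:} \emph{For each $\eta\in(0,1)$ there are $\tau,c_2>0$, depending only on $\eta$ and $\varepsilon$, with the following property. Let $Y\in\Rbb^{P\times n}$ be a fixed matrix with at least $\eta n$ singular values that are at least $1$. Let $Z\in\{\pm1\}^{P\times l}$ have independent entries of variance at least $\varepsilon$. Then}
\[
\Pbb\big(\|Z^{\top}Y\|_1\le\tau\,l\,n\big)\le2e^{-c_2\,l\,n}.
\]

\emph{Proof:} Put $J=\lceil\eta n\rceil$. The singular value decomposition gives $V\in\Rbb^{n\times J}$ with $\|V\|_{\rm op}\le1$ such that $YV$ has orthonormal columns. The matrix $Z^\top YV$ is an affine function of the standardised entries of $Z$, which are bounded by $2/\sqrt\varepsilon$. Its linear part has operator norm at most $1$ and squared Hilbert--Schmidt norm at least $\varepsilon lJ$. Put $\theta=\frac12\sqrt{\varepsilon\eta}$. For any fixed matrix $E$, Equation~\ref{eq:rv} gives
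\[
\Pbb\big(\|Z^\top Y-E\|_{\rm HS}<\theta\sqrt{l\,n}\big)\le\Pbb\big(\|Z^\top YV-EV\|_{\rm HS}<\tfrac12\sqrt{\varepsilon lJ}\big)\le2e^{-2c_2\,l\,n}
\]
for some $c_2=c_2(\eta,\varepsilon)>0$.

Suppose that $\|Z^\top Y\|_1\le\tau\,l\,n$. Round each entry towards zero to a multiple of $\theta$. This gives a matrix $E$ with $\|Z^\top Y-E\|_{\rm HS}<\theta\sqrt{l\,n}$ and $\|E\|_1\le\tau\,l\,n$. For any $\lambda>0$, the number of possible matrices $E$ is at most
\[
\Big(e^{\lambda\tau/\theta}\sum_{z\in\mathbb Z}e^{-\lambda|z|}\Big)^{l\,n}.
\]
Taking $\lambda$ large and then $\tau$ small makes this at most $e^{c_2\,l\,n}$. A union bound completes the proof. \hfill$\square$

\section{Proof of the gradient estimate}\label{app:main}

We prove Claim 1. The use of independent copies follows the ghost sample argument of \citet{VC}. The random rounding is a form of Maurey's method \citep{Pisier}; see \citet{Livshyts} for its use with random matrices. The constant $\eta$ below is chosen first, and $c_1$ and $\delta\le1/2$ afterwards. None of the constants $c,C$ in this appendix depends on $c_1$ or $\delta$.

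Independently of the inputs, draw one random order of the coordinates and independent uniform vectors $w^1,\dots,w^P\in\{\pm1\}^d$. We call these the auxiliary variables.

Let $\Ec$ be the event that the inputs are regular and the conclusion of Claim 1 fails. By Claim 5 it suffices to show that $\Pbb(\Ec)=o(1)$. In the next two subsections we fix inputs in $\Ec$ and a triple $(a,n,t)$ that violates Equation~\ref{eq:claim1}. Probabilities there refer to the auxiliary variables.

The order and $t$ determine $A$, $B$ and $F$. Put $k=|F|-1$, and note that $|F|\ge(1-\sigma_m^2)d/2$. For $s\le n$, let $v^s$ attain the minimum in the definition of $\Gamma(a,t)$ when the initial signs are $w^s_A$. Define $Q\in\Rbb^{P\times n}$ and $Z\in\{\pm1\}^{P\times F}$ by
\begin{align}
Q_{\mu s}=\sqrt d\;q_k\big(\ip{w^s_A+v^s}{x^\mu}\big),\qquad Z_{\mu i}=x^\mu_i. \label{eq:Q}
\end{align}
By Equation~\ref{eq:profile}, $|Q_{\mu s}|\le C$. The $(i,s)$ entry of $Z^\top\diag(a)Q$ is $\sqrt d\,g_i(w^s_A+v^s)$. The failure of Equation~\ref{eq:claim1} therefore means that
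\begin{align}
\Ebb\,\|Z^\top\diag(a)Q\|_1<|F|\,n\,\frac{\delta p}{\sqrt n}. \label{eq:small}
\end{align}
Let $I$ be a set of $n$ indices on which $|a_\mu|\ge p/n$, and let $Q_I$ be the $n\times n$ matrix formed by those rows.

\subsection{The sensitivities have large rank}

Condition on an order for which $A$ is incoherent. We test $Q_I$ against a matrix whose rows are almost uncorrelated. For $\mu\in I$ and $s\le n$ put
\[
Q^0_{\mu s}=\psi\big(\ip{w^s_A}{x^\mu}/\sqrt d\big),\qquad
\Psi_{\mu s}=\sign(\hat\psi)\binom{d_0}\kappa^{-1/2}\Pi_\kappa(\tilde x^\mu_A\circ w^s_A).
\]

\emph{The test matrix correlates with $Q^0$.} The entry $Q^0_{\mu s}$ is a symmetric function of $x^\mu_A\circ w^s_A$. Its Fourier part of degree $\kappa$ is thus $\hat\psi_d\binom{d_0}\kappa^{-1/2}\Pi_\kappa(x^\mu_A\circ w^s_A)$. Also $x^\mu_i\tilde x^\mu_i=1-x^\mu_i\xi^\mu_i\ge\varepsilon$. By Parseval's identity and Equation~\ref{eq:coef},
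\begin{align}
\Ebb\,Q^0_{\mu s}\Psi_{\mu s}=\sign(\hat\psi)\,\hat\psi_d\binom{d_0}\kappa^{-1}\Pi_\kappa(x^\mu_A\circ\tilde x^\mu_A)\ \ge\ \tfrac12|\hat\psi|\,\varepsilon^\kappa . \label{eq:corr}
\end{align}

\emph{The test matrix has a flat spectrum.} Parseval's identity also gives
\[
\Ebb\,\Psi_{\mu s}\Psi_{\nu s}=\binom{d_0}\kappa^{-1}\Pi_\kappa(z),\qquad z=\tilde x^\mu_A\circ\tilde x^\nu_A,
\]
where $|z_i|\le4$. In particular $\Ebb\Psi_{\mu s}^2\le4^\kappa$. Bonami's lemma states that a multilinear polynomial $\Psi$ of degree $\kappa$ in uniform signs has $\Ebb\Psi^4\le9^\kappa(\Ebb\Psi^2)^2$ \citep[Chapter 9]{ODonnell}. So $\Ebb\Psi_{\mu s}^4\le C$.

For $\mu\ne\nu$ and complex $\zeta$ with $|\zeta|=d^{-3/4}$, incoherence gives
\[
\prod_{i\in A}|1+\zeta z_i|\le\exp\Big({\rm Re}(\zeta)\sum_iz_i+\tfrac12|\zeta|^2\sum_iz_i^2\Big)\le C .
\]
Cauchy's estimate for the coefficient of $\zeta^\kappa$ yields $|\Pi_\kappa(z)|\le Cd^{3\kappa/4}$. Hence $|\Ebb\,\Psi_{\mu s}\Psi_{\nu s}|\le Cd^{-\kappa/4}\le Cn^{-1/2}$, because $n\le d^\beta$ and $\kappa\ge2\beta$. The columns of $\Psi$ are independent and identically distributed, so
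\begin{align}
\Ebb\|\Psi\|_{S_4}^4=\sum_{\mu,\nu\in I}\Ebb\Big(\sum_s\Psi_{\mu s}\Psi_{\nu s}\Big)^2
\le\sum_{\mu,\nu\in I}\Big(Cn+n^2\big(\Ebb\,\Psi_{\mu1}\Psi_{\nu1}\big)^2\Big)\le Cn^3. \label{eq:s4}
\end{align}

The variable $n^{-2}\ip{Q^0}{\Psi}$ has mean at least $c$ by Equation~\ref{eq:corr}, and its second moment is at most $C$. By the Cauchy--Schwarz inequality it exceeds half its mean with probability at least $c$. Apply Markov's inequality to Equation~\ref{eq:s4} with a large constant, and recall that $A$ is incoherent with probability at least $1/2$. We obtain a constant $c_3>0$ such that, with probability at least $2c_3$ over all the auxiliary variables,
\begin{align}
\ip{Q^0}{\Psi}\ge cn^2,\qquad\|\Psi\|_{S_4}\le Cn^{3/4}. \label{eq:good}
\end{align}
On this event we also have $\|\Psi\|_{\rm HS}\le n^{1/4}\|\Psi\|_{S_4}\le Cn$.

\emph{The trained weights cannot remove the correlation.} Equation~\ref{eq:profile} and the Lipschitz property of $\psi$ give
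\[
|Q_{\mu s}-Q^0_{\mu s}|\le C\big(|\ip{v^s}{x^\mu}|/\sqrt d+c_1+d^{-1/2}\big).
\]
The inputs are spread and $t\le b_n$, so $\sum_{\mu\in I}\ip{v^s}{x^\mu}^2\le Cc_1nd$ whatever $v^s$ is. Thus $\|Q_I-Q^0\|_{\rm HS}^2\le C(c_1+1/d)n^2$. For all sufficiently small $c_1$, Equation~\ref{eq:good} now implies $\ip{Q_I}{\Psi}\ge cn^2$.

Let $\lambda_1,\dots,\lambda_n$ be the singular values of $Q_I$. H\"older's inequality for Schatten norms gives $\sum_l\lambda_l^{4/3}\ge cn^{5/3}$. On the other hand $\sum_l\lambda_l^2\le Cn^2$. If exactly $J$ singular values are at least $\eta\sqrt n$, it follows that
\[
cn^{5/3}\le\eta^{4/3}n^{5/3}+CJ^{1/3}n^{4/3}.
\]
We can therefore fix a small $\eta>0$, independent of $c_1$ and $\delta$, such that on the event in Equation~\ref{eq:good},
\begin{align}
Q_I\text{ has at least }\eta n\text{ singular values that are at least }\eta\sqrt n. \label{eq:rank}
\end{align}

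\subsection{Discretising the errors}

Apply Markov's inequality to Equation~\ref{eq:small}. With probability at least $c_3$, both Equation~\ref{eq:rank} and
\begin{align}
\|Z^\top\diag(a)Q\|_1\le c_3^{-1}|F|\,n\,\delta p/\sqrt n \label{eq:small2}
\end{align}
hold. Fix such an outcome, and put $R=\lceil n/(\delta p)^2\rceil$. Since $d^{-1/4}\le p\le1$ and $\delta\le1/2$,
\begin{align}
R\le2\delta^{-2}n\sqrt d,\qquad \frac1R\le\frac p{2n},\qquad \frac1{\sqrt R}\le\frac{\delta p}{\sqrt n}\le\sqrt{\frac2R}. \label{eq:R}
\end{align}

Round each $a_\mu$, independently and without bias, to one of the two nearest multiples of $1/R$. Call the result $\hat a$, and keep $Q$ unchanged. Then $\Ebb|\hat a_\mu|=|a_\mu|$ and ${\rm Var}(\hat a_\mu)\le|a_\mu|/R$. Each entry of $Z^\top\diag(\hat a-a)Q$ therefore has mean zero and variance at most $C/R$. By two uses of Markov's inequality, some rounding satisfies
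\[
\|\hat a\|_1\le3,\qquad\|Z^\top\diag(\hat a-a)Q\|_1\le C|F|\,n/\sqrt R .
\]
Every rounding has $|\hat a_\mu|\ge p/(2n)$ for $\mu\in I$. Define
\begin{align}
Y=\frac{2\delta\sqrt R}\eta\,\diag(\hat a)\,Q . \label{eq:Y}
\end{align}
Then $Y^\top Y\succeq(\eta^2n)^{-1}Q_I^\top Q_I$ by Equation~\ref{eq:R}. Together with Equations~\ref{eq:rank} and~\ref{eq:small2}, this gives
\begin{align}
Y\text{ has at least }\eta n\text{ singular values that are at least }1,\qquad\|Z^\top Y\|_1\le\frac{C\delta}\eta\,|F|\,n. \label{eq:final}
\end{align}
Let $\tau$ and $c_2$ be the constants of Claim 6 for this $\eta$. Choose $\delta$ so that $C\delta/\eta\le\tau$.

\subsection{The union bound}

We now let the inputs be random again. Consider all tuples $(n,t,R,\hat a,v^1,\dots,v^n)$ in which $n,t,R$ are integers and
\[
1\le n\le P,\quad 0\le t\le c_1d,\quad 1\le R\le2\delta^{-2}n\sqrt d,\quad \hat a\in R^{-1}\mathbb Z^P,\quad\|\hat a\|_1\le3,\quad v^s\in\{\pm1\}^t.
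\]
Given the inputs and the auxiliary variables, each tuple defines $Z$ and $Y$ through Equations~\ref{eq:Q} and~\ref{eq:Y}, with $v^s$ placed on $B$. Let $\Ec'$ be the event that Equation~\ref{eq:final} holds for some tuple. We have shown that
\[
\Pbb(\Ec')\ge c_3\,\Pbb(\Ec).
\]

Fix one tuple. Condition on the auxiliary variables and on the input bits with coordinates in $A\cup B$. This determines $Y$. The matrix $Z$ consists of the bits with coordinates in $F$. By Assumption 1 these are still independent, with variances at least $\varepsilon$. Claim 6 bounds the probability of Equation~\ref{eq:final} by
\[
2\exp\big(-c_2(1-\sigma_m^2)\,nd/2\big).
\]

For given $R$ there are at most $(2P+1)^{3R}$ vectors $\hat a$. For given $n$ and $t$ there are at most $2^{c_1nd}$ choices of $v^1,\dots,v^n$. The number of tuples with a given $n$ is therefore at most
\[
\exp\big(c_1nd+C\delta^{-2}n\sqrt d\,\log d\big).
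\]
Decrease $c_1$ if necessary so that $c_1\le c_2(1-\sigma_m^2)/4$. For large $d$,
\[
\Pbb(\Ec')\le\sum_{n\ge1}2\exp\big(-c_2(1-\sigma_m^2)\,nd/8\big)=o(1).
\]
Hence $\Pbb(\Ec)=o(1)$, which proves Claim 1. \hfill$\square$

\end{document}
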